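# Fractional Memory Can Destroy the Robustness of Graph Neural ODEs: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural fractional-order differential equation (FDE) models replace the time derivative of an ordinary differential equation (ODE) backbone by a Caputo derivative of order $\beta\in(0,1)$. For an $L$-Lipschitz vector field, their sensitivity at depth $T$ is at most $E_\beta(LT^\beta)$. We determine how far this bound can be improved, in the worst case over all inputs, when the backbone is known to be robust.

In dimension two or more, no improvement is possible. For any $K>1$ and $0<c<L$, a single smooth field has ODE sensitivity at most $Ke^{-cT}$ and FDE sensitivity exactly $E_\beta(LT^\beta)$ for every $\beta<1$ and every $T$. In dimension one, the exponential bound gives way to a power law. Every Lipschitz $C^1$ backbone with bounded ODE sensitivity is either nonexpansive or has FDE sensitivity of exact order $T^{1-\beta}$. Finally, on every undirected graph without loops or isolated nodes, we give parameters for which GraphCON damps perturbations exponentially, while its fractional version amplifies feature perturbations and node injections exponentially at inputs of size $O(T^\beta)$.

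## 1 Introduction

Graph neural ODE models such as GRAND (Chamberlain et al. 2021) and GraphCON (Rusch et al. 2022) compute node embeddings by solving

$$\frac{dX(t)}{dt}=\mathcal F(W,X(t)),\qquad X(0)=X_0, \tag{1}$$

where $W$ is the adjacency matrix and $X_0$ holds the input features. The FROND framework (Kang et al. 2024a) keeps the right-hand side and introduces memory through a Caputo derivative:

$$D_t^\beta X(t)=\mathcal F(W,X(t)),\qquad X(0)=X_0,\qquad 0<\beta\le 1. \tag{2}$$

We call (1) the *backbone* of (2).

Kang et al. (2024b) studied the robustness of (2). They bound the output perturbation by a multiple of the Mittag-Leffler factor $E_\beta(LT^\beta)$, where $L$ is the Lipschitz constant of $\mathcal F$. They then show that, for $L<1$ and large $T$, this factor increases with $\beta$ on $[\epsilon,1]$. Together with favorable experiments, this motivates the use of memory to strengthen existing graph neural ODE models.

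That argument compares two upper bounds, and both grow exponentially with $T$. A good backbone is far more robust than its bound $e^{LT}$ suggests. The natural next step is therefore a bound for (2) that uses the actual robustness of (1). Such bounds are known for linear fields and for nonexpansive flows. We find the best bound that holds beyond these two cases.

This paper makes three contributions.

- In every dimension $n\ge2$, we construct a smooth field that attains both perturbation bounds of Kang et al. (2024b), at all orders $\beta<1$ and all depths at once. Its backbone damps all perturbations exponentially, after a transient amplification by a factor as close to $1$ as we wish.
- We treat all scalar Lipschitz $C^1$ backbones with bounded sensitivity. Any transient amplification, however small, makes the fractional sensitivity grow at exact order $T^{1-\beta}$. For these backbones, smaller orders are *less* robust at large depth.
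- We prove an exponential separation between GraphCON and F-GraphCON, one of the three fractional models tested by Kang et al. (2024b). It uses one tanh message-passing layer with suitable parameters, and it covers the injection of a single node.

These are worst-case statements about the continuous-time models, with inputs allowed to depend on the depth. They do not contradict the theorems or the measurements of Kang et al. (2024b). They show that the comparison of bounds cannot be upgraded to a comparison of models.

## 2 Related Work

### 2.1 Perturbation Bounds for Fractional Dynamics

The bounds used by Kang et al. (2024b) come from the fractional Grönwall inequality (Diethelm 2010, Theorems 6.20 and 6.21). For scalar equations, Cong and Tuan (2017) and Diethelm and Tuan (2022) give two-sided estimates on the separation of solutions. These are the closest predecessors of our scalar theorem. Their upper estimates are Mittag-Leffler functions of a bound on the slope of the field, and they grow exponentially once that bound is positive. Theorem 2 gives a polynomial estimate with a matching lower bound whenever the ODE sensitivity is bounded and the slope is positive somewhere.

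Feng et al. (2018) proved that scalar autonomous solutions are monotone. We use their positive-resolvent technique in Lemma 2.

### 2.2 Transfer of Stability from ODEs to FDEs

Stability passes from (1) to (2) for linear fields (Matignon 1996; Bazhlekova 2000), near linearly stable equilibria (Cong et al. 2016), and in the presence of a convex Lyapunov function (Tuan and Trinh 2018). Gallegos and Duarte-Mermoud (2019) state a transfer principle based on converse Lyapunov theorems. These nonlinear results concern the distance to an equilibrium, whereas robustness concerns the distance between two arbitrary trajectories.

For the latter, Wang and Xiao (2015) prove contractivity of (2) under a one-sided Lipschitz condition, which allows the backbone no transient amplification. We show that no amplification factor $K>1$ can be allowed.

Several works describe qualitative differences between (1) and (2). Bhalekar and Patil (2019) observe that fractional trajectories leave the invariant curves of the ODE, a fact our planar construction exploits. Khalighi et al. (2026) study numerically how memory produces a moving stability landscape. Fritz (2026) shows that energy need not decrease along a time-fractional gradient flow.

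## 3 Preliminaries

### 3.1 Notation

We collect all features in a vector $X\in\mathbb R^n$ and write $F(X)=\mathcal F(W,X)$. Unless stated otherwise, $F$ is $C^1$, its Jacobian satisfies $\|\nabla F\|\le L$, and the norm is Euclidean. Convolution on $[0,\infty)$ is denoted by $*$. We write $A(T)\asymp B(T)$ if $A/B$ stays between two positive constants for large $T$.

### 3.2 Fractional-Order Differential Equations

For $\alpha>0$, put $k_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ and $I^\alpha g=k_\alpha*g$. These operators are injective on $L^1(0,T)$ and satisfy $I^\alpha I^{\alpha'}=I^{\alpha+\alpha'}$. Equation (2) means $X=X_0+I^\beta F(X)$, and it has a unique global continuous solution (Diethelm 2010).

The Mittag-Leffler function is $E_\beta(z)=\sum_{j\ge0}z^j/\Gamma(j\beta+1)$. We need two classical facts. First, $E_\beta(-z)$ is completely monotone on $[0,\infty)$ for $0<\beta\le1$ (Pollard 1948), so it is positive with negative derivative. Second (Podlubny 1999, Theorem 1.4),

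$$E_\beta(-z)\sim\frac{1}{\Gamma(1-\beta)\,z}\qquad(z\to\infty,\ 0<\beta<1). \tag{3}$$

For $\mu>0$, the kernel $r_\mu(t)=-\mu^{-1}\frac{d}{dt}E_\beta(-\mu t^\beta)$ is therefore positive with integral $1/\mu$. Its Laplace transform is $1/(s^\beta+\mu)$, so $r_\mu=k_\beta-\mu\, r_\mu*k_\beta\le k_\beta$.

### 3.3 Measures of Robustness

**Definition 1.** The *input gain* $S_\beta(T)$ is the Lipschitz constant of the map $X_0\mapsto X(T)$ on $\mathbb R^n$. The *structural gain* is

$$R_\beta(T)=\sup_{X_0,\,G}\big\|\partial_\varepsilon X^\varepsilon(T)|_{\varepsilon=0}\big\|,$$

where $X^\varepsilon$ solves (2) with the field $F+\varepsilon G$, and $G$ ranges over Lipschitz $C^1$ fields with $\sup\|G\|\le1$. The *overshoot* of the backbone is $\sup_{T\ge0}S_1(T)\in[1,\infty]$.

The two gains correspond to Theorems 1 and 2 of Kang et al. (2024b), where a change of topology is modeled as a uniformly small change of the field.

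Let $A(t)=\nabla F(X(t))$. The operator $\mathrm{Id}-I^\beta A$ is invertible on $C[0,T]$ by its Neumann series. By the implicit function theorem, solutions are $C^1$ in $X_0$ and $\varepsilon$. The derivatives $\Xi=\partial X/\partial X_0$ and $Z=\partial_\varepsilon X^\varepsilon|_{\varepsilon=0}$ solve

$$\Xi=\mathrm{Id}+I^\beta(A\Xi),\qquad Z=I^\beta\big(AZ+G(X)\big). \tag{4}$$

Summing the Neumann series gives the known bounds with explicit constants:

$$S_\beta(T)\le E_\beta(LT^\beta),\qquad R_\beta(T)\le\frac{E_\beta(LT^\beta)-1}{L}. \tag{5}$$

For $\beta=1$, variation of constants also gives $R_1(T)\le\int_0^TS_1(t)\,dt$.

## 4 Methodology

We ask what remains of (5) when $S_1$ is small. Three theorems give the answer.

- Theorem 1 shows that (5) stays exact in dimension at least two.
- Theorem 2 identifies the true growth rates in dimension one.
- Theorem 3 exhibits exponential growth within the GraphCON architecture.

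The intuition for the last two comes from rewriting (2) as

$$\frac{d}{dt}I^{1-\beta}X=F(X)+k_{1-\beta}(t)X_0 .$$

The remembered input acts as a slowly decaying bias. For a long time, it can hold the state in regions that the backbone crosses quickly.

### 4.1 Exactness of the Mittag-Leffler Bounds

**Theorem 1.** *Let $n\ge2$, $0<c<L$ and $K>1$. There is an $L$-Lipschitz field $F\in C^\infty(\mathbb R^n;\mathbb R^n)$ whose backbone satisfies*

$$S_1(T)\le Ke^{-cT},\qquad R_1(T)\le K/c\qquad(T\ge0),$$

*and such that, for every $\beta\in(0,1)$ and every $T\ge0$,*

$$S_\beta(T)=E_\beta(LT^\beta),\qquad R_\beta(T)=\frac{E_\beta(LT^\beta)-1}{L}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** Knowing that $S_1(T)\le Ke^{-cT}$ thus allows no improvement of (5), not even by a constant factor. There is little room to strengthen this hypothesis. Every $L$-Lipschitz field has $S_1(T)\ge e^{-LT}$, and for $K=1$ the contractivity result of Wang and Xiao (2015) gives $S_\beta\le1$.

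**Remark 2.** The smooth example uses an unbounded set of inputs. If $F$ is only required to be $L$-Lipschitz and smooth away from the origin, the statements about $S_1$ and $S_\beta$ also hold with inputs restricted to the unit ball. This variant is proved at the end of Appendix A.

### 4.2 A Power Law for Scalar Backbones

**Theorem 2.** *Let $\beta\in(0,1)$. Let $f\in C^1(\mathbb R)$ satisfy $|f'|\le L$, and suppose its backbone has finite overshoot $K$.*

*(a) There is a constant $C_\beta$, depending only on $\beta$, such that for all $T\geq0$,*

$$S_\beta(T)\le C_\beta K\,(1+L^{1/\beta}T)^{1-\beta},\qquad R_\beta(T)\le\Gamma(1-\beta)\,T^\beta S_\beta(T).$$

*(b) If $K=1$, then $S_\beta(T)\le1$ for all $T$.*

*(c) If $K>1$, then*

$$S_\beta(T)\asymp T^{1-\beta},\qquad R_\beta(T)\asymp T,$$

*with constants depending on $f$ and $\beta$. The lower bounds are reached at inputs of size $O(T^\beta)$.*

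*Proof.* See Appendix B. ∎

**Remark 3.** Part (b) is known and is included to complete the dichotomy. Part (c) applies to *every* such field with $1<K<\infty$, and gives

$$S_\beta(T)/S_{\beta'}(T)\to\infty\qquad\text{whenever }0<\beta<\beta'\le1 .$$

For $L<1$, the true gains are therefore ordered in the opposite way to their bounds.

For an example, take $f(x)=-2x-\sin3x$. Since $-f(x)/x\in[1,5]$ and the ODE flow has derivative $f(x(T))/f(x_0)$, we have $S_1(T)\le5e^{-T}$. But $f'(\pi/3)>0$, so $K>1$ and $S_\beta(T)\asymp T^{1-\beta}$.

The lower bounds also pass to any graph model with $\mathcal F(W,x\mathbf 1)=f(x)\mathbf 1$ for a field $f$ as in (c), by restriction to constant inputs.

### 4.3 Exponential Loss of Robustness in F-GraphCON

Let $W$ be symmetric and nonnegative, with zero diagonal and degrees $d_i=\sum_jW_{ij}>0$. The matrix $P_{ij}=W_{ij}/d_i$ has real spectrum, trace zero and eigenvalue $1$. Its smallest eigenvalue is therefore negative, and we denote it by $-\nu$. Consider F-GraphCON with one feature per node:

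$$D_t^\beta X=Y,\qquad D_t^\beta Y=\tanh(b\mathbf 1-\theta PX)-\gamma X-\alpha Y. \tag{6}$$

For $\beta=1$ this is GraphCON. Here we use the maximum norm on the state $(X,Y)$.

**Theorem 3.** *Let $\alpha,\gamma,\theta>0$ satisfy $\theta\nu>\gamma$ and $\alpha^2\ge4(\gamma+\theta)$. There are $b_0,C,c>0$, depending only on $\alpha,\gamma,\theta$, such that the following hold for each $b\ge b_0$.*

*(a) GraphCON satisfies $S_1(T)\le Ce^{-cT}$ for all $T\geq 0$.*

*(b) For each $\beta\in(0,1)$ there is $\kappa>0$ such that $S_\beta(T)\ge e^{\kappa T}$ for all large $T$. This gain occurs for a perturbation of $X_0$ at an input $X_0=x_0\mathbf 1$, $Y_0=0$, with $x_0=O(T^\beta)$.*

*(c) At that input, attach a new node with state $(x_0+1,0)$ to a suitable node by one edge of weight $\varepsilon$. Consider the derivative, at $\varepsilon=0^+$, of the output $X(T)$ on the original nodes. Its norm is $O(e^{-cT})$ for GraphCON, and at least $e^{\kappa T}$ for F-GraphCON when $T$ is large.*

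*Proof.* See Appendix C. ∎

**Remark 4.** On a bipartite graph $\nu=1$, and one may take $(\alpha,\gamma,\theta)=(4,1,2)$. The effect does not need a large Lipschitz constant. The hypotheses allow arbitrarily small $\alpha$, and in the equivalent norm $\max(\|X\|_\infty,\|Y\|_\infty/\alpha)$ the field has $L\le5\alpha/4$.

## 5 Conclusion

We have determined how much a robust backbone guarantees about its fractional extension. Once any overshoot is allowed, the sharp worst-case input gain has order $T^{1-\beta}$ in dimension one and equals $E_\beta(LT^\beta)$ in higher dimensions. Exponential loss already occurs in F-GraphCON. A proof that memory helps a trained model must therefore use further information about the architecture or the data, beyond the Lipschitz constant and the backbone's overshoot and decay rate.

---

The appendices prove Theorems 1, 2 and 3 in that order. They can be read independently.

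## A Proof of Theorem 1

Fix $c<c_1<c_2<L$. It suffices to treat $n=2$, since further coordinates can be given the uncoupled field $z\mapsto-c_1z$. We use fields of the form

$$F_h(x,y)=\big(-c_1x,\ -c_2y+h(x,y)\big).$$

The function $h$ creates expansion in a thin tube around a fractional trajectory. The backbone cannot stay in this tube for long. Let $\mathbf e_2=(0,1)$.

**Lemma 1.** *Let $\beta\in(0,1)$, $m>0$, $\lambda\in(0,L)$ and $\eta>0$. There are a compact interval $J\subset(0,\infty)$, a function $h\in C_c^\infty(\operatorname{int}J\times\mathbb R)$ and an input $X_0$ with the following properties.*

1. *$\|\nabla F_h\|\le L$ everywhere.*
2. *Every ODE trajectory of $F_h$ spends total time at most $\eta$ in $\operatorname{supp}h$.*
3. *For $0\le t\le m$, the order-$\beta$ trajectory from $X_0$ lies in $\operatorname{int}J\times\mathbb R$ and satisfies $\nabla F_h(X(t))\,\mathbf e_2=\lambda\mathbf e_2$.*

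*Proof.* For $h=0$ and $X_0=(1,\delta)$ with $\delta>0$, the order-$\beta$ trajectory is

$$X(t)=\big(E_\beta(-c_1t^\beta),\ \delta E_\beta(-c_2t^\beta)\big).$$

The entire function $z\mapsto E_\beta(-c_1z)$ has negative derivative on $[0,m^\beta]$. Hence, for $t\le m$, the trajectory lies on a graph $y=\delta\Upsilon(x)$. Here $\Upsilon$ is independent of $\delta$ and real-analytic near a compact interval $J\subset(0,\infty)$ whose interior contains $[E_\beta(-c_1m^\beta),1]$.

Choose $\chi\in C_c^\infty(\operatorname{int}J)$ with $0\le\chi\le1$ and $\chi=1$ on the latter interval. Choose $\kappa>0$ with $c_2+\kappa(\lambda+c_2)<L$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=0$, $\psi'(0)=1$ and $-\kappa\le\psi'\le1$. For $\epsilon>0$, set

$$h(x,y)=(\lambda+c_2)\,\chi(x)\,\epsilon\,\psi\!\left(\frac{y-\delta\Upsilon(x)}{\epsilon}\right).$$

Along the trajectory above, $h=0$ and $\partial_yh=\lambda+c_2$. So it is also a trajectory of $F_h$ on $[0,m]$, and property 3 holds.

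The Jacobian of $F_h$ is triangular. Its diagonal entries are $-c_1$ and a number in the fixed compact interval $[-c_2-\kappa(\lambda+c_2),\lambda]\subset(-L,L)$. Its off-diagonal entry is $\partial_xh=O(\epsilon+\delta)$. Property 1 therefore holds for all small $\delta$ and $\epsilon$. Fix such a $\delta$.

For property 2, put $Q=yx^{-c_2/c_1}$ and $q(x)=\delta\Upsilon(x)x^{-c_2/c_1}$. An ODE trajectory has $\dot x=-c_1x$, so it crosses the strip $J\times\mathbb R$ at most once, in a time bounded in terms of $J$ and $c_1$. During the crossing, $\dot Q=hx^{-c_2/c_1}=O(\epsilon)$. On $\operatorname{supp}h$ we have $Q=q(x)+O(\epsilon)$. The time spent in $\operatorname{supp}h$ is therefore at most

$$\sup_{Q_0\in\mathbb R}\ \int_{\{x\in J:\ |q(x)-Q_0|\le C\epsilon\}}\frac{dx}{c_1x}, \tag{7}$$

with $C$ independent of $\epsilon$ and of the trajectory.

The analytic function $q$ is not constant. Otherwise, analytic continuation would give $E_\beta(-c_2z)=E_\beta(-c_1z)^{c_2/c_1}$ for all $z\ge0$. This contradicts (3), because $c_1\ne c_2$ and $\beta<1$.

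Thus $q$ has finite level sets in $J$, and the image of the finite measure $dx/(c_1x)$ under $q$ has no atoms. Its distribution function is uniformly continuous, so (7) tends to zero with $\epsilon$. ∎

**Covering all orders and depths.** Fix $\eta,\Delta>0$ with

$$e^{(L+c_1)\eta}\le K,\qquad (L+c_1)\eta/\Delta\le c_1-c. \tag{8}$$

Let $m\geq1$ be an integer and $\beta\in(0,1)$. Along the trajectory of Lemma 1, equation (4) with $G\equiv\mathbf e_2$ gives

$$\Xi(t)\mathbf e_2=E_\beta(\lambda t^\beta)\,\mathbf e_2,\qquad Z(t)=\frac{E_\beta(\lambda t^\beta)-1}{\lambda}\,\mathbf e_2\qquad(t\le m).$$

Take $\lambda$ so close to $L$ that both norms are within $1/(2m)$ of the bounds (5) on $[0,m]$.

Now keep the field and the input fixed, and vary the order. The kernel $k_\beta$ is continuous in $\beta$ in $L^1(0,m)$, so $I^\beta$ is continuous in $\beta$ in operator norm on $C[0,m]$. By the implicit function theorem, $X$, $\Xi$ and $Z$ depend continuously on the order, uniformly on $[0,m]$. Hence $\beta$ has an open neighborhood $U_{m,\beta}$ such that, for every order in it and every $t\le m$:

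- the trajectory stays in $\operatorname{int}J\times\mathbb R$;
- $\|\Xi(t)\|$ and $\|Z(t)\|$ are within $1/m$ of the bounds (5) for that order.

For each $m$, countably many of the sets $U_{m,\beta}$ cover $(0,1)$. List the corresponding functions, over all $m$, as $h_1,h_2,\dots$, with intervals $J_1,J_2,\dots$

**Assembling one field.** Replacing $h_j(X)$ by $\rho_jh_j(X/\rho_j)$ dilates all trajectories of $F_{h_j}$ by $\rho_j$. It changes neither the Jacobians along them nor the times spent in the support. Choose $\rho_j>0$ successively so that

$$\min(\rho_{j+1}J_{j+1})\ge e^{c_1\Delta}\max(\rho_jJ_j),$$

and put $F=F_h$ with $h(X)=\sum_j\rho_jh_j(X/\rho_j)$. The strips $\rho_jJ_j\times\mathbb R$ are disjoint and locally finite. So $F$ is smooth and $\|\nabla F\|\le L$.

Each selected fractional trajectory stays in its own strip up to its time $m$, and is unaffected by the other summands. Given $\beta\in(0,1)$ and $T$, both gains of $F$ are therefore within $1/m$ of (5) for every $m\ge T$. This proves the two equalities.

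**The backbone.** An ODE trajectory needs time at least $\Delta$ to travel between consecutive strips. During $[0,T]$ it meets at most $1+T/\Delta$ strips, so it spends time at most $\eta(1+T/\Delta)$ in $\operatorname{supp}h$.

Outside this set, $\langle\nabla F\,v,v\rangle\le-c_1\|v\|^2$. Inside it, $\langle\nabla F\,v,v\rangle\le L\|v\|^2$. By the variational equation and (8),

$$S_1(T)\le\exp\big(-c_1T+(L+c_1)\eta(1+T/\Delta)\big)\le Ke^{-cT}.$$

Integration gives $R_1(T)\le K/c$. ∎

**Proof of Remark 2.** Choose instead $\rho_j\downarrow0$, with the same separation of strips in reverse order. Take the $\rho_j$ so small that the dilated supports and inputs lie in the open unit ball and converge to the origin. The resulting planar field is smooth away from the origin.

This field is the uniform limit of its partial sums, which are $L$-Lipschitz and satisfy (5) and $S_1(T)\le Ke^{-cT}$. By Grönwall's inequality the solution maps converge, so these Lipschitz bounds pass to the limit. The lower bounds are unchanged, because trajectories that start near a selected input stay in its strip.

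For $n>2$, let $z$ denote the extra coordinates. Before dilating, multiply each $h_j$ by a compactly supported smooth cutoff in $z$ with values in $[0,1]$, equal to $1$ near $z=0$. This makes the dilated supports shrink to the origin of $\mathbb R^n$. Property 1 was obtained with a positive margin, so it persists if the cutoff has small gradient. The proofs of properties 2 and 3 are unchanged. ∎

## B Proof of Theorem 2

The main step, Lemma 5, compares both gains with the speed of the trajectory.

### B.1 Positivity and a Weighted Identity

**Lemma 2.** *Let $a\in C[0,T]$ with $|a|\le L$. For $g\in L^1(0,T)$, the equation $z=I^\beta(az+g)$ has a unique solution $z=\mathcal G_ag\in L^1(0,T)$. If $g\ge0$, then $\mathcal G_ag\ge r_L*g\ge0$, and $\mathcal G_ag$ is nondecreasing in $a$. If $g=O(t^{-\beta})$, then $\mathcal G_ag$ is bounded and continuous on $(0,T]$.*

*Proof.* Existence, uniqueness and regularity follow from the Neumann series. The equation is equivalent to $z=r_L*((a+L)z+g)$, whose Neumann series converges because $r_L\le k_\beta$. For $g\geq0$, every term of this series is nonnegative and nondecreasing in $a$. ∎

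Fix a trajectory $x(t)$ and put

$$p(t)=f(x(t)),\qquad a(t)=f'(x(t)),\qquad\mathcal G=\mathcal G_a,\qquad\xi=\mathcal Gk_{1-\beta},\qquad\zeta=\mathcal G1 .$$

Since $I^\beta k_{1-\beta}=1$, equation (4) and Lemma 2 give

$$S_\beta(T)=\sup_{x_0}\xi(T),\qquad R_\beta(T)=\sup_{x_0}\zeta(T).$$

Since $k_{1-\beta}$ is decreasing, positivity of $\mathcal G$ also gives

$$\zeta(T)\le\Gamma(1-\beta)\,T^\beta\xi(T). \tag{9}$$

This is the second inequality in (a). If $K=1$, then $f'\le0$, so $\xi\le\mathcal G_0k_{1-\beta}=1$. This proves (b).

If $f(x_0)=0$, finite overshoot forces $f'(x_0)\le0$, and again $\xi\le1$. Otherwise, replacing $f(x)$ by $-f(-x)$ if necessary, we may assume $f(x_0)>0$. We do so from now on.

**Lemma 3.** *The speed $u=x'$ exists and is continuous on $(0,\infty)$, and $u=O(t^{\beta-1})$ near zero. Moreover $u>0$ and $p=I^{1-\beta}u>0$.*

The monotonicity assertion is due to Feng et al. (2018), for slightly smoother $f$. We include a short proof.

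*Proof.* The function $t\mapsto x(\rho t)$ solves (2) with the field $\rho^\beta f$. By the implicit function theorem it is differentiable in $\rho$, as an element of $C[0,T]$. Differentiation at $\rho=1$ gives $tu=\beta\mathcal Gp$, which implies the regularity claims. From $I^1u=x-x_0=I^\beta p$ we get $p=I^{1-\beta}u$.

If $t_1$ were the first zero of $p$, Lemma 2 would give $u>0$ on $(0,t_1]$. Then $p(t_1)=I^{1-\beta}u(t_1)>0$, a contradiction. Hence $p>0$ and $u>0$. ∎

Keeping only the last $\ell$ units of time in $p=I^{1-\beta}u$ gives

$$x(t)-x(t-\ell)\le\Gamma(1-\beta)\,\ell^\beta p(t)\qquad(0<\ell\le t). \tag{10}$$

The backbone enters through one inequality. If $f>0$ on $[y,y']$, the ODE carries $y$ to $y'$ in finite time, with flow derivative $f(y')/f(y)$. Thus

$$f(y')\le Kf(y),\qquad\text{and in particular}\qquad p(t)\le Kp(s)\quad(s\le t). \tag{11}$$

The next identity is a form of the fractional product rule with remainder.

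**Lemma 4.** *Let $\phi(t)=t^{1-\beta}$, or $\phi(t)=(t-t_0)_+$ with $t_0\ge0$. Then $\phi u=\mathcal Gg_\phi$, where*

$$g_\phi(t)=\beta\int_0^t\frac{\phi(t)-\phi(s)}{t-s}\,k_{1-\beta}(t-s)\,u(s)\,ds .$$

*Proof.* Put $H(t,s)=k_{1-\beta}(t-s)(\phi(t)-\phi(s))$. By Lemma 3,

$$I^{1-\beta}(\phi u)(t)=\phi(t)p(t)-\int_0^tH(t,s)u(s)\,ds .$$

For $s>0$, the function $H(\cdot,s)$ is absolutely continuous on $[s,T]$, vanishes at $s$, and satisfies

$$\partial_tH(t,s)=k_{1-\beta}(t-s)\left[\phi'(t)-\beta\,\frac{\phi(t)-\phi(s)}{t-s}\right].$$

For both choices of $\phi$, the bracket is $O(t^{-\beta})$ uniformly in $0<s<t\le T$. Fubini's theorem therefore gives

$$\int_0^tH(t,s)u(s)\,ds=I^1(\phi'p-g_\phi)(t).$$

Since $p'=au$ and $\phi(0)=0$, we also have $\phi p=I^1(\phi'p+a\phi u)$. Subtracting, $I^{1-\beta}(\phi u)=I^1(a\phi u+g_\phi)$. Injectivity of $I^{1-\beta}$ yields $\phi u=I^\beta(a\phi u+g_\phi)$. ∎

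For $\phi=(t-t_0)_+$, the difference quotients lie in $[0,1]$ and vanish when $t\le t_0$. Hence

$$(T-t_0)\,u(T)\le\beta\,\mathcal G\big[p\,1_{(t_0,T]}\big](T)\qquad(0\le t_0<T). \tag{12}$$

### B.2 Sensitivity Is Comparable to Speed

**Lemma 5.** *For every $T>0$,*

$$\frac{1}{4K\Gamma(1-\beta)}\,\frac{Tu(T)}{p(T)}\ \le\ \zeta(T)\ \le\ \Gamma(1-\beta)T^\beta\xi(T)\ \le\ \frac{K}{\beta(1-\beta)}\,\frac{Tu(T)}{p(T)} .$$

*Proof.* The middle inequality is (9).

For the last inequality, take $\phi=t^{1-\beta}$. By concavity, its difference quotients are at least $(1-\beta)t^{-\beta}$. Lemma 3 and (11) give, for $t\le T$,

$$g_\phi(t)\ge\beta(1-\beta)t^{-\beta}p(t)\ge\beta(1-\beta)\Gamma(1-\beta)\,\frac{p(T)}{K}\,k_{1-\beta}(t).$$

Apply $\mathcal G$, evaluate at $T$ and use Lemma 4.

For the first inequality, (11) and (10) give, for $t\le T$,

$$\frac{t^\beta p(t)}{K\,\Gamma(1+\beta)}\le I^\beta p(t)=x(t)-x_0\le x(T)-x_0\le\Gamma(1-\beta)T^\beta p(T).$$

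Since $\Gamma(1+\beta)\le1$, it follows that $p\le2K\Gamma(1-\beta)p(T)$ on $[T/2,T]$. Inserting this in (12) with $t_0=T/2$ gives $\tfrac T2u(T)\le2K\Gamma(1-\beta)p(T)\zeta(T)$. ∎

### B.3 Upper Bound

Put $\ell=L^{-1/\beta}$. For $T\le\ell$, the bound (5) gives $\xi(T)\le E_\beta(1)$. For $T>\ell$ and $t\in[T-\ell,T]$, the Lipschitz condition and (10) give

$$p(t)\le p(T)+L\big(x(T)-x(T-\ell)\big)\le\big(1+\Gamma(1-\beta)\big)p(T).$$

By Lemma 2,

$$\mathcal G1_{(T-\ell,T]}(T)\le\mathcal G_L1_{(T-\ell,T]}(T)=\frac{E_\beta(1)-1}{L}.$$

Hence (12) with $t_0=T-\ell$ yields

$$\frac{u(T)}{p(T)}\le\beta\big(1+\Gamma(1-\beta)\big)\big(E_\beta(1)-1\big)L^{1/\beta-1}.$$

Lemma 5 now gives $\xi(T)\le C_\beta K(L^{1/\beta}T)^{1-\beta}$. This completes (a).

### B.4 Lower Bound

Let $K>1$. Then $f'>0$ somewhere, since otherwise $S_1\le1$. After a reflection if necessary, there are $y_1<y_2$ and $\lambda>0$ with $f>0$ and $f'\ge\lambda$ on $[y_1,y_2]$.

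By (11), $f\ge f(y_2)/K$ on the maximal interval of positivity with right endpoint $y_2$. By continuity, this interval is all of $(-\infty,y_2]$.

**Choice of input.** Let $T$ be large. The trajectory from $y_1$ has $x(T)>y_2$, since otherwise $y_2-y_1\ge f(y_1)T^\beta/\Gamma(1+\beta)$. By (10), a trajectory from $x_0<y_2-\Gamma(1-\beta)T^\beta f(y_2)$ cannot reach $y_2$ by time $T$.

By continuity, there is $x_0<y_1$ with $|x_0|=O(T^\beta)$ and $x(T)=y_2$. Let $t_1\in(0,T)$ be the time at which this trajectory passes $y_1$.

**Speed at time $T$.** Put $\tilde u=u\,1_{(t_1,T]}$, and define

$$M(t)=\int_0^{t_1}k_{1-\beta}(t-s)u(s)\,ds\qquad(t\ge t_1).$$

This function is continuous, decreasing, and $C^1$ for $t>t_1$, with $M(t_1)=p(t_1)$. Hence

$$I^{1-\beta}\tilde u(t)=p(t)-M(t)=\int_{t_1}^t(au-M')\,ds\qquad(t_1\le t\le T).$$

Injectivity of $I^{1-\beta}$ gives

$$\tilde u=I^\beta\big[(au-M')1_{(t_1,T]}\big]\ge\lambda I^\beta\tilde u\qquad\text{a.e.}$$

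By iteration, $\tilde u\ge\lambda^jI^{j\beta}\tilde u$ for every $j\geq1$. By continuity, these inequalities hold at $T$.

Take $m=\lceil1/\beta\rceil$. Considering $t\le\lambda^{-1/\beta}$ and $t\ge\lambda^{-1/\beta}$ separately, we find

$$\lambda k_\beta(t)+\lambda^mk_{m\beta}(t)\ge\frac{\lambda^{1/\beta}}{\max\{\Gamma(\beta),\Gamma(m\beta)\}}=:2c_0\qquad(t>0).$$

Averaging the inequalities for $j=1$ and $j=m$ gives

$$u(T)\ge c_0\int_{t_1}^Tu\,ds=c_0(y_2-y_1).$$

Neither this bound nor $p(T)=f(y_2)$ depends on $T$. Lemma 5 therefore gives $\zeta(T)\ge c'T$ and $\xi(T)\ge c'T^{1-\beta}$ for some $c'>0$. Together with (a), this proves (c). ∎

## C Proof of Theorem 3

Write $z^2+\alpha z+\gamma=(z+\mu_1)(z+\mu_2)$ with $0<\mu_1<\mu_2$. For $\beta\in(0,1]$, put $\varrho=r_{\mu_1}*r_{\mu_2}$. This kernel is nonnegative, with integral $1/\gamma$ and Laplace transform $1/(s^{2\beta}+\alpha s^\beta+\gamma)$.

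When $Y_0=0$, Laplace transformation of (6) gives

$$X=\omega X_0+\varrho*\tanh(b\mathbf 1-\theta PX), \tag{13}$$

where

$$\omega(t)=1-\gamma\int_0^t\varrho=\frac{\mu_2E_\beta(-\mu_1t^\beta)-\mu_1E_\beta(-\mu_2t^\beta)}{\mu_2-\mu_1}.$$

The function $\omega$ is positive and decreasing. For $\beta=1$ it is $O(e^{-\mu_1t})$. For $\beta<1$, (3) gives

$$\omega(t)\sim\frac{\alpha}{\gamma\,\Gamma(1-\beta)}\,t^{-\beta}. \tag{14}$$

### C.1 Robustness of GraphCON

Let $\beta=1$ and take any input $(X_0,Y_0)$. We first show that each activation is saturated outside a short set of times.

Variation of constants and $|\tanh|\le1$ give

$$|\theta(PX)_i(t)-m_i(t)|\le\theta/\gamma,$$

where $m_i$ is a linear combination of $e^{-\mu_1t}$ and $e^{-\mu_2t}$. Given $\delta>0$, choose $\rho>\theta/\gamma$ with $\operatorname{sech}^2(\rho-\theta/\gamma)\le\delta$. The slope $\sigma_i=\operatorname{sech}^2(b-\theta(PX)_i)\le1$ is then at most $\delta$ outside

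$$B_i=\{t\ge0:\ |m_i(t)-b|\le\rho\}.$$

The function $m_i$ has at most two monotone pieces, so $B_i$ is a union of at most two intervals. With $q_j=e^{-\mu_j\delta}$,

$$m_i(t+2\delta)-(q_1+q_2)\,m_i(t+\delta)+q_1q_2\,m_i(t)=0 .$$

If $[t,t+2\delta]\subset B_i$, this forces $b(1-q_1)(1-q_2)\le4\rho$. For all larger $b$, the set $B_i$ therefore has measure at most $4\delta$, whatever the input and the graph.

The uncoupled oscillator at each node has a propagator of norm at most $C_0e^{-\mu_1t}$, where $C_0$ depends only on $\alpha$ and $\gamma$. A variation $(U,V)$ of $(X,Y)$ solves the oscillator equations with forcing $-\theta\sigma_i(PU)_i$. Suppose its initial norm is $1$, and put

$$\mathcal M=\max_{t\le T}e^{\mu_1t/2}\|(U,V)(t)\|_\infty .$$

Since $\|PU\|_\infty\le\|U\|_\infty$,

$$\mathcal M\le C_0+C_0\theta\mathcal M\,\sup_{i,t}\int_0^te^{-\mu_1(t-s)/2}\sigma_i(s)\,ds\le C_0+C_0\theta\Big(\frac{2\delta}{\mu_1}+4\delta\Big)\mathcal M .$$

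Choose $\delta$ so that the last coefficient of $\mathcal M$ is at most $1/2$, and choose $b_0$ accordingly. Then $\mathcal M\le2C_0$. This proves (a) with $c=\mu_1/2$.

### C.2 Feature Perturbations in F-GraphCON

Let $\beta<1$. Take $X_0=x_0\mathbf 1$ and $Y_0=0$ with $x_0=b/(\theta\omega(T))$, which is $O(T^\beta)$ by (14). The solution has the form $X=x(t)\mathbf 1$. Put $\sigma=\operatorname{sech}^2(b-\theta x)$, and fix $\sigma_0<1$ with $\theta\nu\sigma_0>\gamma$.

**The activation stays unsaturated.** Set

$$w=x-x_0\omega,\qquad g(t)=b\big(1-\omega(t)/\omega(T)\big).$$

Then $b-\theta x=g-\theta w$, and (13) reads $w=\varrho*\tanh(g-\theta w)$.

Let $\tilde\varrho$ be defined like $\varrho$, with $\gamma+\theta$ in place of $\gamma$. Since $\alpha^2\ge4(\gamma+\theta)$, it is again a convolution of two kernels $r_\mu$. So it is nonnegative, with integral $1/(\gamma+\theta)$. Laplace transforms show that

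$$\varrho=\sum_{j\ge1}\theta^{j-1}\tilde\varrho^{*j},\qquad w=\tilde\varrho*\big(\theta w+\tanh(g-\theta w)\big).$$

Since $|z-\tanh z|\le|z|$, the last bracket has absolute value at most $\theta|w|+\min(|g|,2)$. Iterating the resulting inequality gives

$$|w|\le\varrho*\min(|g|,2).$$

Fix $\delta\in(0,1/2)$, unrelated to the $\delta$ of Section C.1, and put $g_\delta=b\big((1-2\delta)^{-\beta}-1\big)$. By (14), $|g|\le g_\delta+o(1)$ on $[(1-2\delta)T,T]$ as $T\to\infty$. On $[(1-\delta)T,T]$ we thus have

$$|b-\theta x|\le\Big(1+\frac\theta\gamma\Big)\big(g_\delta+o(1)\big)+2\theta\int_{\delta T}^\infty\varrho .$$

Since $g_\delta\to0$ as $\delta\to0$, we can fix $\delta$ so that, for all large $T$,

$$\sigma\ge\sigma_0\quad\text{on }[(1-\delta)T,T]. \tag{15}$$

**Exponential amplification.** Let $Pv=-\nu v$ with $v\ne0$. By (13), the derivative of $X$ with respect to $X_0$ in the direction $v$ is $\xi(t)v$, where

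$$\xi=\omega+\theta\nu\,\varrho*(\sigma\xi). \tag{16}$$

The Neumann series has nonnegative terms, so $\xi\ge\omega\ge\omega(T)$ on $[0,T]$. Choose $\tau$ with

$$\Lambda:=\theta\nu\sigma_0\int_0^\tau\varrho>1 .$$

By (15) and (16), $\xi(t)\ge\Lambda\min_{[t-\tau,t]}\xi$ whenever $(1-\delta)T+\tau\le t\le T$. By induction, $\xi\ge\Lambda^j\omega(T)$ on $[(1-\delta)T+j\tau,T]$. Hence

$$\xi(T)\ge\Lambda^{\lfloor\delta T/\tau\rfloor}\,\omega(T). \tag{17}$$

In view of (14), this proves (b) for any positive $\kappa<\delta\tau^{-1}\log\Lambda$.

### C.3 Node Injection

Attach the new node to a node $i$ with $v_i\ne0$, and denote its feature by $X_*$. The new node aggregates $X_i$, and node $i$ aggregates

$$\frac{\sum_jW_{ij}X_j+\varepsilon X_*}{d_i+\varepsilon}.$$

This system extends smoothly to $\varepsilon=0$. There, for any $\beta\in(0,1]$, the original nodes follow a trajectory $x(t)\mathbf 1$, and (13) gives $X_*=x+\omega$. The derivative $Z$ of the original features with respect to $\varepsilon$ therefore solves

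$$Z=-\theta\,\varrho*\Big[\sigma\Big(PZ+\frac{\omega}{d_i}\,\mathbf e_i\Big)\Big], \tag{18}$$

where $\mathbf e_i$ is the $i$-th basis vector.

For $\beta=1$, this is the variational equation of GraphCON with an added forcing of size $O(e^{-\mu_1t})$. By (a) and variation of constants, $\|Z(T)\|_\infty=O(e^{-\mu_1T/2})$.

For $\beta<1$, put $z=-v_i^{-1}\sum_jd_jv_jZ_j$. The matrix $P$ is self-adjoint for the inner product weighted by the degrees. So (18) gives

$$z=\theta\,\varrho*\big(\sigma(\nu z+\omega)\big).$$

Thus $\omega+\nu z$ solves (16), and by uniqueness $z=(\xi-\omega)/\nu$. By (17), $\|Z(T)\|_\infty\ge e^{\kappa T}$ for large $T$, with $\kappa$ as above. This proves (c). ∎
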